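# Optimal separations between quantum and classical agents on the discrete-logarithm cliff

Claude

*Autonomous unpublished manuscript*

Environments built on the discrete logarithm problem (DLP) give a provable quantum advantage in reinforcement learning. The separation of Jerbi *et al.* for the Cliffwalk-DLP environment needs the state to be resampled at random in at least 86% of the steps, and it allows classical agents a constant gain over random play. We remove both restrictions. For every slipping probability and discount factor, a trained classical agent whose value differs from that of the random agent by $\varepsilon$ can be used to compute discrete logarithms, with overhead polynomial in $1/\varepsilon$ and the input length. The main tool is a hardness result for the leading bits of the logarithms of *consecutive* integers. On the quantum side, we prove that REINFORCE trains a two-parameter variational policy to near-optimal value, in a number of updates independent of the size of the state space. These results answer two questions of Jerbi *et al.* We also give deterministic, fully observable environments in which the quantum value is $1$ and the classical value is negligible, assuming that DLP is classically hard.

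## I. INTRODUCTION

A quantum advantage in supervised learning carries over to reinforcement learning (RL) if the environment presents independent examples and rewards correct labels. Such an environment lacks the temporal structure that distinguishes RL. When successive states are related, so are the correct actions, and an agent might exploit these relations without being able to predict any single action.

Jerbi, Gyurik, Marshall, Briegel and Dunjko [1] studied this issue using the DLP classification task of Liu *et al.* [2], which Shor's algorithm [3] makes easy for a quantum learner. Their main result (Theorem 2 of Ref. [1]) separates quantum from classical agents in random, partially random and deterministic environments. In the partially random one, Cliffwalk-DLP, the agent walks along $x,x+1,x+2,\dots$ until its first wrong label, and slips to a random state with probability $\delta$ at each step. Their classical bound requires $\delta\ge0.86$, and they suggest that this restriction can be lifted. They also ask whether the guarantees of their quantum agent survive when supervised training is replaced by the batch learning used in RL.

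In this work we answer both questions affirmatively, in the unmodified Cliffwalk-DLP environment. We also reduce the classical advantage over random play to a negligible quantity, and widen the deterministic separation to the whole range of values (Table I).

| | Ref. [1] | This work |
|---|---|---|
| Slipping probability | $[0.86,1]$ | $[0,1]$ |
| Discount factor | $[0,0.9]$ | $[0,1)$ |
| Classical value on the cliff | $\le V_{\rm rand}+0.1$ | $V_{\rm rand}\pm{\rm negl}(n)$ |
| Quantum training on the cliff | supervised | REINFORCE |
| Deterministic environment | partially observable | fully observable |
| Classical performance excluded there | value $\frac12+\frac1{{\rm poly}(n)}$ with probability $0.845$ | mean value $\frac1{{\rm poly}(n)}$ |
| Quantum value there | $1$ with probability $0.98$ | $1$ on every instance |

Table I. **Comparison of the separations.** The classical bounds are conditional on the hardness of DLP, in the sense of Sec. III B.

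Sec. III defines the setting. Sec. IV describes the quantum policy and its training guarantee. Sec. V explains the hardness argument and states the main theorem. The proofs are in the appendices.

## II. RELATED WORK

Supervised separations have been extended to other tasks and assumptions [5–7], and the statistical aspects of the DLP task have been analyzed in detail [8]. These results concern independent examples. Other speedups in RL use coherent access to the environment [9, 10], whereas the interaction here is classical. Ref. [11] gives conditions under which variational RL can be dequantized. Gil-Fuster *et al.* [12] construct supervised models that are gradient-trainable and not dequantizable, by placing a circuit for the target function beside a trainable circuit. Our agent has to find an unknown target from the rewards of its own episodes. We know of no earlier improvement of the Cliffwalk-DLP bound.

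The leading bit of a discrete logarithm is hard to predict [13], and $O(\log n)$ bits of *one* logarithm are simultaneously hard [14, 15]. We need bits of several logarithms whose arguments are additively related. Sárközy [16] and Gyarmati [17] used character sums to prove statistical pseudorandomness of such sequences. Their bounds do not address a predictor that is given the starting point. Our proof combines their kind of expansion with the Fourier approach to hard-core predicates [18] and Kitaev's doubling procedure [19]. The additional steps are a truncation that stays polynomial for $O(\log n)$ labels and a change of variables carried out by root finding.

Our circuit uses van Dam's chi state [20], and the logarithm viewed as a point on a circle was used as a feature in Ref. [21]. The convergence proof adapts the perceptron argument of Novikoff [22]. The two auxiliary environments of Sec. V use the Blum–Micali iteration [13], and one of them is solved by the halving algorithm [23].

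## III. THE DLP CLIFFWALK

### A. Environment definition

Let $p$ be a prime, $q=p-1$, $n=\lceil\log_2p\rceil\ge7$, and let $g$ generate $\mathbb Z_p^*=\{1,\dots,q\}$. We take $\log_gx\in\{1,\dots,q\}$, so that $\log_g$ permutes $\mathbb Z_p^*$. For $s\in\mathbb Z_q$, define

$$f_s(x)=\begin{cases}+1&\text{if }(\log_gx-s)\bmod q\in\{0,\dots,q/2-1\},\\-1&\text{otherwise,}\end{cases}\qquad \chi(x)=e^{2\pi i\log_gx/q}.$$

We extend both functions to $\mathbb F_p$ by $f_s(0)=\chi(0)=0$.

A *cliff* is specified by $s$, a permutation $\nu$ of $\mathbb Z_p^*$, a slipping probability $\delta$ and a discount factor $\gamma$. An episode starts in a uniform state $x_0$, and the actions are $\pm1$. The action $a_t\neq f_s(x_t)$ gives reward $-1$ and ends the episode. The correct action gives reward $0$. The next state is then uniform with probability $\delta$, and is $\nu(x_t)$ otherwise.

Cliffwalk-DLP, as defined in Appendix I of Ref. [1], has $\nu(x)=x+1$ for $x<q$ and $\nu(q)=1$. The choice $\delta=1$ is fully random, while $\delta=0$ gives deterministic transitions.

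The sequence $x_0,x_1,\dots$ can be drawn before the agent acts, and each $x_t$ is uniform. If $\tau$ is the time of the first wrong action, the value of an agent is

$$V=-\mathbb E\big[\gamma^\tau\,\mathbb 1_{\tau<\infty}\big].$$

Thus $V_{\rm opt}=0$. The random agent has $\Pr[\tau=t]=2^{-t-1}$ and $V_{\rm rand}=-1/(2-\gamma)$.

### B. Classical agents and hardness assumptions

A *classical learner* is a probabilistic algorithm that receives $p,g,\delta,\gamma$ and interacts with the environment. The last two inputs are rationals of polynomial length. A *trained agent* is a probabilistic program together with its memory at the start of an episode. This memory may depend arbitrarily on $p,g,s$, and the agent may use the history of the episode. Black-box access to a trained agent lets us restart it and feed it states and rewards, at unit cost per action. All programs are clocked.

*Solving DLP* means returning $\log_gz$ with probability at least $2/3$ for every $z\in\mathbb Z_p^*$. Fix a sequence $(p_n,g_n)$. The *uniform assumption* is that no classical polynomial-time algorithm solves DLP for infinitely many $n$. The *non-uniform assumption* says the same of polynomial-size circuits.

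A reduction that uses a trained agent treats its memory as advice, and so relies on the non-uniform assumption. The uniform assumption suffices when the reduction can also simulate the training. In Cliffwalk-DLP with $\delta<1$, simulation would require labels of consecutive states. Neither Ref. [1] nor this work provides such a simulation, so both arguments start from the trained agent. We therefore also treat a second ordering of the cliff, for which the reduction is uniform at every $\delta$.

## IV. A SOFTMAX-VQC POLICY TRAINED BY REINFORCE

### A. Model definition

The state $|\chi\rangle=q^{-1/2}\sum_y\chi(y)|y\rangle$ can be prepared in polynomial time [20], up to an exponentially small error that we neglect. It is an eigenvector of $|y\rangle\mapsto|y/x\rangle$ with eigenvalue $\chi(x)$. Applying this map under the control of a qubit in state $|+\rangle$ leaves that qubit in $(|0\rangle+\chi(x)|1\rangle)/\sqrt2$. Its Pauli expectations form the unit vector

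$$\phi(x)=(\langle X\rangle,\langle Y\rangle)=({\rm Re}\,\chi(x),{\rm Im}\,\chi(x)).$$

**Definition 1.** For $w\in\mathbb R^2$, let $\pi_w$ be the softmax-VQC policy (Def. 2 of Ref. [1]) given by this variational quantum circuit, the observables $O_a=\frac a2(w_1X+w_2Y)$ and inverse temperature $1$. With $\sigma(z)=1/(1+e^{-z})$,

$$\pi_w(a|x)=\sigma(a\,w\cdot\phi(x)),\qquad\nabla_w\log\pi_w(a|x)=a\,\phi(x)\,\sigma(-a\,w\cdot\phi(x)).\tag{1}$$

At each visit to a state, the agent estimates both coordinates of $\phi(x)$ from $R$ measurements each and projects the estimate onto the unit disc. It uses the result in place of $\phi(x)$ in both formulas.

### B. Learning algorithm

We use REINFORCE [4] without a baseline, starting from $w^{(0)}=0$. Each update collects $N\ge1$ episodes with the current policy, cut off after $H\ge1$ steps. It then sets $w^{(m+1)}=w^{(m)}+\eta\Delta$, where $\Delta$ is the batch average of

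$$\sum_tG_t\,\nabla_w\log\pi_w(a_t|x_t),\qquad G_t=-\gamma^{\tau-t}\,\mathbb 1_{\tau<H}.\tag{2}$$

The sum runs over the steps of the episode, and $G_t$ is the discounted return from step $t$. The value $V(w)$ of the resulting policy is measured without a cutoff.

**Theorem 1** (Trainability). *Consider any cliff, with arbitrary $s$, $\nu$, $\delta\in[0,1]$ and $\gamma\in[0,1)$. Let $0<\eta\le(1-\gamma)/H^2$, $1\le T\le q/100$, $R\ge2H^4T^6$ and $\zeta\in(0,1)$. If $m$ is uniform in $\{0,\dots,T-1\}$, then with probability at least $1-\zeta$,*

$$V(w^{(m)})\ \ge\ V_{\rm opt}-\frac{C\,H^{2/3}}{\zeta^3(1-\gamma)^2(\eta T)^{1/3}},$$

*where $C$ is an absolute constant.*

The proof is in Appendix A. The learning rate is constant, and one episode per batch is enough.

## V. QUANTUM ADVANTAGE AT EVERY LEVEL OF RANDOMNESS

### A. Hardness of consecutive labels

Ref. [1] bounds the value of a classical policy through its accuracy on a single uniform state. The first step of an episode then costs about $1/2$, which already gives a constant gap to $V_{\rm opt}$. However, accuracy alone cannot give the bound $V_{\rm rand}$.

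To see this, order the cliff by $\nu(x)=gx$ and let $\delta=0$. The policy that always plays $+1$ has accuracy exactly $1/2$. It either falls at once or survives for a time uniform in $\{1,\dots,q/2\}$. For $\gamma=0.9$ and large $q$, its value is close to $-0.5$, while $V_{\rm rand}\approx-0.91$.

A proof must therefore use the particular order of the states. The following lemma does so.

**Lemma 1** (Products of shifted labels). *Let $h_1,\dots,h_L\in\mathbb F_p$ be distinct, with $L\ge1$. Let $A$ be a randomized procedure with outputs in $[-1,1]$ such that, for some $s$,*

$$\Big|\,\mathbb E_{x\in\mathbb F_p}\Big[A(x)\prod_{j=1}^Lf_s(x+h_j)\Big]\Big|\ge\varepsilon>0 .$$

*Given $p,g,\varepsilon$, the shifts $h_j$ and black-box access to $A$, one can solve DLP classically in time ${\rm poly}(n,2^L,1/\varepsilon)$.*

The usual self-reduction of DLP multiplies the input by a random element, which destroys the relation between $x$ and $x+1$. In Appendix B we show instead that $A$ correlates with $\chi(P(x)/Q(x))$ for polynomials $P,Q$ of small degree. Given $y$, we solve $P(x)=yQ(x)$ and evaluate $A$ at the roots. This produces a predictor of $\chi(y)$, to which the self-reduction applies.

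### B. Two further environments

**Logwalk-DLP** is the cliff with $\nu=\log_g$. Its trajectories and their labels can be generated backwards by exponentiation, so training in it can be simulated.

**Lives-DLP** is deterministic and fully observable. An instance is a pair $(s,x_0)$. Its states are an absorbing limbo state and the triples $(t,j,x)$ with $0\le t<4n$, $0\le j\le n$ and $x\in\mathbb Z_p^*$. The initial state is $(0,0,x_0)$. When action $a$ is taken in $(t,j,x)$, put $j'=j+\mathbb 1_{a\ne f_s(x)}$.

- If $j'>n$, the agent moves to limbo.
- If $j'\le n$ and $t<4n-1$, it moves to $(t+1,j',\log_gx)$.
- If $j'\le n$ and $t=4n-1$, it receives reward $1$ and returns to the initial state.

All other rewards are $0$. Episodes are consecutive blocks of $4n$ steps, and the value of an episode is its expected reward. As in the deterministic environment of Ref. [1], the state persists between episodes.

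### C. Main result

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $\delta,\gamma\in[0,1]$. Statements i)–iii) hold even if the classical agent is told $s$.*

*i) In Cliffwalk-DLP, for every $s$, black-box access to a trained classical agent with $|V-V_{\rm rand}|\ge\varepsilon$ suffices to solve DLP in time ${\rm poly}(n,1/\varepsilon)$.*

*ii) The same holds in Logwalk-DLP. Moreover, suppose that a classical learner produces such an agent with probability at least $\varepsilon$, over its training and a uniform $s$. If its training time and its time per action are at most $T_c$, then DLP can be solved without advice in time ${\rm poly}(n,T_c,1/\varepsilon)$.*

*iii) In Lives-DLP, suppose that a classical learner with time $T_c$ per action has, in some episode, value at least $e^{-n/2}+\varepsilon$ on average over a uniform instance. Then DLP can be solved without advice in time ${\rm poly}(n,T_c,1/\varepsilon)$.*

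*iv) Let $1/\varepsilon$, $1/\zeta$ and $1/(1-\gamma)$ be polynomially bounded and $n$ large. In both cliffs, REINFORCE on the policy of Def. 1 reaches $V\ge V_{\rm opt}-\varepsilon$ with probability at least $1-\zeta$ in polynomial time. In Lives-DLP, a quantum agent with expected polynomial time per action has value $1$ in every episode of every instance.*

The proof is in Appendix C. Under the non-uniform assumption, every polynomial-time classical learner in Cliffwalk-DLP therefore has

$$V=-\frac1{2-\gamma}\pm{\rm negl}(n),$$

for every $\delta$ and every outcome of its training. The random agent attains this value, so the bound is optimal. The assumption is also necessary for a bound against polynomial-size agents, since a circuit for DLP together with $s$ gives an optimal policy.

For $\gamma=1-1/n$, the gap between quantum and classical values tends to $1$, the length of the whole range of values. The uniform assumption gives the same gap in Logwalk-DLP, and a gap $1-{\rm negl}(n)$ in Lives-DLP.

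## VI. CONCLUSION AND OUTLOOK

Assuming the hardness of DLP, we have determined the classical value of Cliffwalk-DLP up to a negligible error, for all of its parameters. We have also shown that ordinary policy-gradient training approaches the optimal value. The separation thus needs neither frequent resampling of the state nor a supervised training phase.

It remains open whether the uniform assumption suffices for the order $x\mapsto x+1$ when $\delta<1$. Another question is whether the dependence on $2^L$ in Lemma 1 can be made polynomial in $L$. The cliff does not require this, because a random agent rarely survives more than logarithmically many steps. Finally, our circuit relies on modular arithmetic, and we make no claim about hardware-efficient policies.

---

[1] S. Jerbi, C. Gyurik, S. Marshall, H. J. Briegel, and V. Dunjko, Variational quantum policies for reinforcement learning, arXiv:2103.05577v1 (2021), whose numbering we follow. Published as Parametrized quantum policies for reinforcement learning, NeurIPS (2021).

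[2] Y. Liu, S. Arunachalam, and K. Temme, A rigorous and robust quantum speed-up in supervised machine learning, *Nature Physics* **17**, 1013 (2021).

[3] P. W. Shor, Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer, *SIAM J. Comput.* **26**, 1484 (1997).

[4] R. J. Williams, Simple statistical gradient-following algorithms for connectionist reinforcement learning, *Machine Learning* **8**, 229 (1992).

[5] C. Gyurik and V. Dunjko, Exponential separations between classical and quantum learners, arXiv:2306.16028 (2023).

[6] H. Yamasaki, N. Isogai, and M. Murao, Advantage of quantum machine learning from general computational advantages, *npj Quantum Information* **12**, 125 (2026).

[7] R. Bandyopadhyay, R. Molteni, J. Eisert, V. Dunjko, and S. Jerbi, Provable learning separation for predicting time-evolution of quantum many-body systems, arXiv:2607.06472 (2026).

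[8] B. Khanal and P. Rivas, The information cost of generalization in quantum learning of cyclic thresholds, arXiv:2612.06689 (2026).

[9] V. Dunjko, Y.-K. Liu, X. Wu, and J. M. Taylor, Exponential improvements for quantum-accessible reinforcement learning, arXiv:1710.11160 (2017).

[10] S. Jerbi, A. Cornelissen, M. Ozols, and V. Dunjko, Quantum policy gradient algorithms, arXiv:2212.09328 (2022).

[11] P. Rodriguez-Grasa, S. Jerbi, M. Sanz, and R. Sweke, Towards surrogate based dequantization of quantum reinforcement learning, arXiv:2609.16266 (2026).

[12] E. Gil-Fuster, C. Gyurik, A. Pérez-Salinas, and V. Dunjko, On the relation between trainability and dequantization of variational quantum learning models, arXiv:2406.07072 (2024).

[13] M. Blum and S. Micali, How to generate cryptographically strong sequences of pseudo-random bits, *SIAM J. Comput.* **13**, 850 (1984).

[14] D. L. Long and A. Wigderson, The discrete logarithm hides $O(\log n)$ bits, *SIAM J. Comput.* **17**, 363 (1988).

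[15] J. Håstad and M. Näslund, The security of all RSA and discrete log bits, *J. ACM* **51**, 187 (2004).

[16] A. Sárközy, A finite pseudorandom binary sequence, *Studia Sci. Math. Hungar.* **38**, 377 (2001).

[17] K. Gyarmati, On a family of pseudorandom binary sequences, *Period. Math. Hungar.* **49**, 45 (2004).

[18] A. Akavia, S. Goldwasser, and S. Safra, Proving hard-core predicates using list decoding, FOCS (2003).

[19] A. Yu. Kitaev, Quantum measurements and the Abelian stabilizer problem, arXiv:quant-ph/9511026 (1995).

[20] W. van Dam, Quantum computing discrete logarithms with the help of a preprocessed state, arXiv:quant-ph/0311134 (2003).

[21] H.-Y. Huang *et al.*, Power of data in quantum machine learning, arXiv:2011.01938 (2020).

[22] A. B. J. Novikoff, On convergence proofs on perceptrons, in *Proceedings of the Symposium on the Mathematical Theory of Automata* (1962).

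[23] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* **2**, 285 (1988).

[24] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed. (Cambridge University Press, 1997), Theorem 5.41.

[25] M. O. Rabin, Probabilistic algorithms in finite fields, *SIAM J. Comput.* **9**, 273 (1980).

[26] C. Pomerance, Fast, rigorous factorization and discrete logarithm algorithms, in *Discrete Algorithms and Complexity* (Academic Press, 1987), pp. 119–143.

---

## Appendix A: Proof of Theorem 1

The letters $c,C$ denote positive absolute constants that may change between lines. Let $u$ be the unit vector for which

$$u\cdot\phi(x)=\sin\big(2\pi(\log_gx-s+\tfrac12)/q\big).$$

Then $f_s(x)\,u\cdot\phi(x)=|u\cdot\phi(x)|$ for every $x\in\mathbb Z_p^*$. Write $r=\|w\|$, $\rho=\sqrt{1+r^2}$ and $z_-=\max(-z,0)$. With $x$ uniform in $\mathbb Z_p^*$, define

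$$D(w)=\mathbb E_x\big[\sigma'(w\cdot\phi)\,|u\cdot\phi|\big],\qquad {\rm err}(w)=\mathbb E_x\big[\sigma(-f_s\,w\cdot\phi)\big].$$

The second quantity is the probability of a wrong action in a uniform state.

### 1. Estimates on the circle

**Lemma 2.** *If $\rho\le q/100$, then*

$$\mathbb E_x\,e^{-|w\cdot\phi|/2}\le C/\rho,\tag{A1}$$

$${\rm err}(w)+1/\rho\le C\,\big(1+(u\cdot w)_-\big)\,\rho\,D(w).\tag{A2}$$

*Proof.* The $q$ points $\phi(x)$ are equally spaced. An arc of length $\ell$ therefore contains a fraction of them within $1/q$ of $\ell/2\pi$.

Eq. (A1) is immediate for $r\le1$. For $r>1$ and integers $j\ge1$, we have $\Pr[|w\cdot\phi|\le j]\le j/r+2/q\le2j/r$. The expectation is then at most $\sum_{j\ge1}2je^{-(j-1)/2}/r\le C/\rho$.

Let $\alpha\in[0,\pi]$ be the angle between $w$ and $u$, and let $v$ be a unit vector orthogonal to $w$. If $w=0$, take $\alpha=0$ and $v\perp u$. Consider the points $\phi$ at signed angle $\theta$ from $v$, where $1/(2\rho)\le|\theta|\le1/\rho$. They satisfy $|w\cdot\phi|\le1$, and hence $\sigma'(w\cdot\phi)\ge\sigma'(1)$. For one of the two signs of $\theta$,

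$$|u\cdot\phi|=\sin\alpha\cos\theta+|\cos\alpha\sin\theta|\ge\frac{\sin\alpha}2+\frac{|\cos\alpha|}{4\rho}\ge\frac14\Big(\sin\alpha+\frac1\rho\Big).$$

That arc contains a fraction at least $1/(4\pi\rho)-1/q\ge1/(15\rho)$ of the points. It follows that

$$\rho\,D(w)\ge c\,(\sin\alpha+1/\rho).\tag{A3}$$

If $\alpha\le\pi/2$, Eq. (A1) gives

$${\rm err}(w)\le\Pr[f_s\,w\cdot\phi<0]+\mathbb E_x\sigma(-|w\cdot\phi|)\le\frac\alpha\pi+\frac2q+\frac C\rho\le C\Big(\sin\alpha+\frac1\rho\Big).$$

If $\alpha>\pi/2$, then $\rho\le1+r\sin\alpha+(u\cdot w)_-$, so

$${\rm err}(w)\le1\le\big(1+(u\cdot w)_-\big)(\sin\alpha+1/\rho).$$

In both cases Eq. (A2) follows from Eq. (A3). □

### 2. One update

Each gradient in Eq. (1) has norm at most $1$, also when $\phi$ is estimated. Thus $\|\Delta\|\le H$ and $\eta\|\Delta\|\le1$. Every iterate $w^{(m)}$ with $m<T$ consequently has $\rho\le1+r\le T\le q/100$.

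**Lemma 3.** *Conditionally on $w^{(m)}=w$, with $m<T$,*

$$u\cdot\mathbb E\Delta\ge(1-\gamma)D(w)-T^{-2},\qquad\mathbb E(u\cdot\Delta)^2\le H^2D(w)+2HT^{-2},\tag{A4}$$

$$w\cdot\mathbb E\Delta\le CH/\rho,\qquad\mathbb E\|\Delta\|^2\le CH^2/\rho.\tag{A5}$$

*Proof.* Averaging over a batch preserves means and does not increase second moments, so we take $N=1$. First consider the update $\Delta^\circ$ obtained with the exact $\phi$. Draw states and actions for all $t<H$, including times after $\tau$, and let $\psi_t=\nabla_w\log\pi_w(a_t|x_t)$.

Condition on the states and on $\tau\ge t$. A wrong action at time $t$ gives $G_t=-1$. A correct action gives $G_t$ with mean $-\kappa_t$, for some $\kappa_t\in[0,\gamma]$. Since $\sigma(z)\sigma(-z)=\sigma'(z)$, the conditional mean of $G_t\psi_t$ is

$$(1-\kappa_t)\,\sigma'(w\cdot\phi(x_t))\,f_s(x_t)\,\phi(x_t).$$

Put $b_t=(1-\kappa_t)\Pr[\tau\ge t\mid\text{states}]$. Then $b_t\in[0,1]$, $b_0\ge1-\gamma$, and

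$$\mathbb E\Delta^\circ=\sum_{t<H}\mathbb E\big[b_t\,\sigma'(w\cdot\phi(x_t))f_s(x_t)\phi(x_t)\big].$$

Every term has a nonnegative inner product with $u$. Keeping the term $t=0$ gives $u\cdot\mathbb E\Delta^\circ\ge(1-\gamma)D(w)$. Each $x_t$ is uniform and $|z|\sigma'(z)\le e^{-|z|/2}$, so Eq. (A1) gives $w\cdot\mathbb E\Delta^\circ\le CH/\rho$.

For a unit vector $v$, the Cauchy–Schwarz inequality gives

$$\mathbb E(v\cdot\Delta^\circ)^2\le H\sum_{t<H}\mathbb E(v\cdot\psi_t)^2=H^2\,\mathbb E_x\big[\sigma'(w\cdot\phi)(v\cdot\phi)^2\big].$$

For $v=u$ this is at most $H^2D(w)$. Summing over an orthonormal basis and using Eq. (A1) gives $\mathbb E\|\Delta^\circ\|^2\le CH^2/\rho$.

We now include measurement noise. The estimate $\tilde\phi$ satisfies $\mathbb E\|\tilde\phi-\phi\|\le\sqrt{2/R}$, since projection onto the disc cannot increase the error. Couple the exact and noisy episodes by using the same states and the same uniform variables to draw actions. As $\sigma$ is $\frac14$-Lipschitz, some action differs with probability at most $H(r/4)\sqrt{2/R}$. In that event $\|\Delta-\Delta^\circ\|\le2H$. Otherwise the returns agree, and each gradient changes by at most $(1+r/4)\|\tilde\phi-\phi\|$. Hence

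$$\mathbb E\|\Delta-\Delta^\circ\|\le H^2(1+r)\sqrt{2/R}\le T^{-2}.$$

The mean thus changes by at most $T^{-2}$ in norm, and the second moments by at most $2HT^{-2}$. Since $T^{-2}\le\rho^{-2}$, all four bounds follow. □

### 3. Convergence

We control the three factors on the right of Eq. (A2). Let $\rho_m$ be the value of $\rho$ at $w^{(m)}$.

*Norm of the weights.* The function $w\mapsto\rho^3$ has gradient $3\rho w$ and Hessian of norm at most $6\rho$. Along one update, $\rho$ at most doubles. Taylor's formula and Eq. (A5) give

$$\mathbb E[\rho_{m+1}^3\mid w^{(m)}]\le\rho_m^3+3\eta\rho_m\,w^{(m)}\cdot\mathbb E\Delta+6\eta^2\rho_m\,\mathbb E\|\Delta\|^2\le\rho_m^3+C\eta H.$$

Therefore $\mathbb E\rho_m\le\Lambda:=(1+C\eta HT)^{1/3}$ for all $m\le T$.

*Negative alignment.* We use $e^{-z}\le1-z+z^2$ for $|z|\le1$, Eq. (A4) and $\eta H^2\le1-\gamma$. They give

$$\mathbb E\big[e^{-\eta u\cdot\Delta}\mid w^{(m)}\big]\le1-\eta(1-\gamma-\eta H^2)D(w^{(m)})+3T^{-2}\le1+3T^{-2}.$$

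Therefore $\mathbb E(u\cdot w^{(m)})_-\le\mathbb E\,e^{-u\cdot w^{(m)}}\le e^3$ for all $m\le T$.

*Total drift.* Summing the first inequality of Eq. (A4) gives

$$\eta(1-\gamma)\sum_{m<T}\mathbb ED(w^{(m)})\le\mathbb E[u\cdot w^{(T)}]+1\le2\Lambda .$$

Now let $m$ be uniform, and apply Markov's inequality to each factor with failure probability $\zeta/3$. By Eq. (A2), with probability at least $1-\zeta$,

$${\rm err}(w^{(m)})+\frac1{\rho_m}\le\frac{C\Lambda^2}{\zeta^3\eta(1-\gamma)T}.$$

Measurement noise raises the probability of a wrong action by at most $(r/4)\sqrt{2/R}\le1/\rho$. Since every state of the trajectory is uniform,

$$-V(w)=\sum_{t\ge0}\gamma^t\Pr[\tau=t]\le\frac{{\rm err}(w)+1/\rho}{1-\gamma}.$$

If $\eta HT\ge1$, then $\Lambda^2\le C(\eta HT)^{2/3}$ and the theorem follows. If $\eta HT<1$, the claimed error exceeds $1$ for $C\ge1$, and there is nothing to prove. □

## Appendix B: Proof of Lemma 1

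We use three published results.

- **Weil's bound** [24]. Let $\psi$ be a multiplicative character of $\mathbb F_p$ of order $m>1$. Let $G\in\mathbb F_p[x]$ be monic, of positive degree and not an $m$-th power, with $d$ distinct roots in its splitting field. Then $|\sum_{x\in\mathbb F_p}\psi(G(x))|\le(d-1)\sqrt p$.
- **Root finding** [25]. All roots in $\mathbb F_p$ of a nonzero polynomial of degree at most $d$ can be found in expected time ${\rm poly}(d,n)$.
- **Index calculus** [26]. DLP in $\mathbb Z_p^*$ can be solved in expected time $\exp(O(\sqrt{n\log n}))$, with no unproved hypothesis.

A candidate logarithm can be checked by exponentiation. A reduction may therefore try polynomially many choices of its parameters, each with a time limit, provided one of them works. Its success probability can be amplified by repetition. We use this here and in Appendix C.

### 1. From a character to the logarithm

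**Lemma 4.** *Let $B$ be a randomized procedure with outputs in $[-1,1]$, and suppose that $\beta=\mathbb E_{y\in\mathbb Z_p^*}[B(y)\chi(y)]$ satisfies $|\beta|\ge\lambda>0$. Then DLP can be solved in time ${\rm poly}(n,1/\lambda)$ with black-box access to $B$.*

*Proof.* For every $z'\in\mathbb Z_p^*$, we have $\mathbb E_y[B(z'y)\chi(y)]=\overline{\chi(z')}\beta$. We can sample this expression by drawing $y=g^j$ with a known uniform exponent $j$.

On input $z$, estimate the mean for $z'=1$ and for $z'=z^{2^i}$, $0\le i\le n$. By Hoeffding's inequality, $O(\lambda^{-2}\log n)$ samples each make all errors at most $\lambda/4$, with probability $0.9$. Each complex argument is then accurate to $\arcsin(1/4)<\pi/8$. Writing $\theta=\log_gz/q$ and subtracting arguments, we obtain $t_i$ within $1/8$ of $2^i\theta$ in $\mathbb R/\mathbb Z$.

Set $v_n=t_n$. Going downwards, let $v_i$ be the solution of $2v_i=v_{i+1}$ in $\mathbb R/\mathbb Z$ that is nearer to $t_i$. Suppose that $v_{i+1}$ is within $\xi\le1/8$ of $2^{i+1}\theta$. One solution is within $\xi/2$ of $2^i\theta$, and hence within $3/16$ of $t_i$. The other is at distance at least $5/16$ from $t_i$, so the first is chosen. It follows that $v_0$ is within $2^{-n-3}<1/(2q)$ of $\theta$, which determines $\log_gz$. □

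### 2. Finding a character of small degree

If $8Ln^{2L}>\varepsilon^2\sqrt p$, taking logarithms shows that $\log(2^L/\varepsilon)=\Omega(n/\log n)$. Index calculus then runs in time ${\rm poly}(2^L/\varepsilon)$. We may thus assume that

$$Ln^{2L}/\sqrt p\le\varepsilon^2/8.\tag{B1}$$

Let $K$ be the set of odd integers in $(-q/2,q/2]$. Summing a geometric series gives the Fourier expansion

$$f_s(x)=\sum_{k\in K}c_k\chi(x)^k\quad(x\ne0),\qquad|c_k|=\frac2{q\,|\sin(\pi k/q)|}\le\frac1{|k|}.$$

Comparison with integrals gives

$$\sum_{k\in K}|k|^{-1}\le2+\ln q\le n,\qquad\sum_{k\in K}|k|^{-3/2}\le4.\tag{B2}$$

For $\mathbf k\in K^L$, put $W(\mathbf k)=\prod_j|k_j|$ and $c_{\mathbf k}=\prod_jc_{k_j}$. Let $\chi_{\mathbf k}(x)=\prod_j\chi(x+h_j)^{k_j}$, with value $0$ at the points $-h_j$. On all of $\mathbb F_p$,

$$\prod_jf_s(x+h_j)=\sum_{\mathbf k\in K^L}c_{\mathbf k}\chi_{\mathbf k}(x),\qquad|c_{\mathbf k}|\le1/W(\mathbf k).\tag{B3}$$

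These functions are nearly orthogonal. For $\mathbf k\ne\mathbf k'$, let $e_j=(k_j-k_j')\bmod q$ and $G(x)=\prod_j(x+h_j)^{e_j}$. Some $e_j$ lies in $\{1,\dots,q-1\}$, so $G$ is not a $q$-th power. If $G$ has $d$ distinct roots, then $\chi_{\mathbf k}\overline{\chi_{\mathbf k'}}$ and $\chi\circ G$ differ at no more than $L-d$ points, by at most $1$ at each. Since $\chi$ has order $q$, Weil's bound gives

$$\big|\mathbb E_x\,\chi_{\mathbf k}(x)\overline{\chi_{\mathbf k'}(x)}\big|\le\frac{(d-1)\sqrt p+L-d}p\le\frac L{\sqrt p}.$$

Set $M=64\cdot16^L/\varepsilon^4$, and let $F_>$ be the part of the sum in Eq. (B3) with $W(\mathbf k)>M$. Eqs. (B1) and (B2) give

$$\mathbb E_x|F_>|^2\le\sum_{W(\mathbf k)>M}W(\mathbf k)^{-2}+\frac L{\sqrt p}\Big(\sum_{\mathbf k}W(\mathbf k)^{-1}\Big)^2\le\frac{4^L}{\sqrt M}+\frac{Ln^{2L}}{\sqrt p}\le\frac{\varepsilon^2}4 .$$

Hence $|\mathbb E[AF_>]|\le\varepsilon/2$, and $A$ has correlation at least $\varepsilon/2$ in absolute value with the remaining part. The coefficients of that part satisfy

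$$\sum_{W(\mathbf k)\le M}|c_{\mathbf k}|\le\sqrt M\sum_{\mathbf k}W(\mathbf k)^{-3/2}\le\frac{8\cdot16^L}{\varepsilon^2}.$$

So there is a $\mathbf k$ with

$$W(\mathbf k)\le M,\qquad\big|\mathbb E_x[A(x)\chi_{\mathbf k}(x)]\big|\ge\varepsilon^3/16^{L+1}.\tag{B4}$$

By Eq. (B2), at most $M^{3/2}4^L$ vectors have $W(\mathbf k)\le M$. They can be listed coordinate by coordinate in time ${\rm poly}(n,2^L,1/\varepsilon)$, and we try all of them.

### 3. Change of variables

For a vector $\mathbf k$ satisfying Eq. (B4), define

$$P(x)=\prod_{k_j>0}(x+h_j)^{k_j},\qquad Q(x)=\prod_{k_j<0}(x+h_j)^{-k_j}.$$

Both degrees are at most $d_0=\lceil LM\rceil$. At each point $-h_j$, exactly one of $P,Q$ vanishes. For $y\in\mathbb Z_p^*$, the polynomial $P-yQ$ is therefore nonzero, and its roots are exactly the $x\notin\{-h_1,\dots,-h_L\}$ with $P(x)/Q(x)=y$. Using root finding, compute

$$B(y)=\frac1{d_0}\sum_{x\in\mathbb F_p:\ P(x)=yQ(x)}A(x)\in[-1,1].$$

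Each $x\notin\{-h_1,\dots,-h_L\}$ occurs for exactly one $y$, and for that $y$ we have $\chi(y)=\chi_{\mathbf k}(x)$. Consequently,

$$\big|\mathbb E_y[B(y)\chi(y)]\big|=\frac p{q\,d_0}\big|\mathbb E_x[A(x)\chi_{\mathbf k}(x)]\big|\ge\frac{\varepsilon^3}{16^{L+1}d_0}.$$

Lemma 4 now solves DLP in time ${\rm poly}(n,2^L,1/\varepsilon)$. □

We also use the case $L=1$, $h_1=0$ with averages over $\mathbb Z_p^*$. This changes the correlation only by the factor $q/p\ge1/2$.

## Appendix C: Proof of Theorem 2

### 1. From values to survival probabilities

Consider a trained agent in any cliff, with $|V-V_{\rm rand}|\ge\varepsilon$. Let

$$S_\ell=\Pr[\tau\ge\ell],\qquad L=\lceil\log_2(2/\varepsilon)\rceil,\qquad\mu=\max_{0\le\ell\le L}|S_\ell-2^{-\ell}|.$$

The return is a function of $\tau$ with values in $[-1,0]$. Thus $|V-V_{\rm rand}|$ is at most the total variation distance between the two laws of $\tau$. Since $\Pr[\tau=t]=S_t-S_{t+1}$,

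$$\varepsilon\le\tfrac12\big(2L\mu+S_L+2^{-L}\big)\le(L+1)\mu+\varepsilon/2 .$$

Hence there is an $\ell\in\{1,\dots,L\}$ with

$$|S_\ell-2^{-\ell}|\ge\varepsilon':=\frac\varepsilon{2L+2}.\tag{C1}$$

The length $L$ does not depend on $\gamma$ or $\delta$, and $2^L\le4/\varepsilon$.

### 2. Classical hardness in Cliffwalk-DLP

We may assume $L/q\le\varepsilon'/4$, since otherwise exhaustive search solves DLP within the claimed time.

Run the agent on $x_0,\dots,x_{\ell-1}$, reporting reward $0$ after every action. This requires no labels. The resulting actions $a_t$ agree with those of a real episode up to and including the first mistake. Therefore

$$S_\ell=\mathbb E\prod_{t<\ell}\frac{1+a_tf_s(x_t)}2=2^{-\ell}\sum_{I\subseteq\{0,\dots,\ell-1\}}\mathbb E\Big[a_I\prod_{t\in I}f_s(x_t)\Big],$$

where $a_I=\prod_{t\in I}a_t$. The empty set contributes $2^{-\ell}$. By Eq. (C1), the expectation has absolute value at least $\varepsilon'$ for some nonempty $I$. By averaging, this remains true after conditioning on a suitable pattern of slips. Fix such an $I$ and such a pattern.

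The pattern divides the trajectory into runs of consecutive states, whose starting states are independent and uniform. Choose a run that meets $I$. Let $b$ be its first time, and let $I'\neq\emptyset$ be the part of $I$ that it contains. Let $\omega$ denote the starting states of the other runs, and put

$$\Gamma(\omega)=\mathbb E\Big[a_I\prod_{t\in I'}f_s(x_t)\ \Big|\ \omega\Big].$$

Given $\omega$, the product of the labels indexed by $I\setminus I'$ is a fixed sign. Thus $\mathbb E|\Gamma(\omega)|\ge\varepsilon'$. As $|\Gamma|\le1$, a fraction at least $\varepsilon'/2$ of the choices of $\omega$ satisfy $|\Gamma(\omega)|\ge\varepsilon'/2$.

Fix such an $\omega$ and define a procedure $A$. On input $x\in\{1,\dots,p-L\}$, it sets $x_b=x$, runs the agent on the resulting trajectory and returns $a_I$. On other inputs it returns $0$. In the first case the chosen run does not wrap around, so $x_t=x+t-b$ for $t\in I'$. Fewer than $L$ starting states have been excluded, and hence

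$$\Big|\mathbb E_{x\in\mathbb F_p}\Big[A(x)\prod_{t\in I'}f_s(x+t-b)\Big]\Big|\ge\frac qp\Big(\frac{\varepsilon'}2-\frac Lq\Big)\ge\frac{\varepsilon'}8 .$$

The shifts $t-b$ are distinct and there are at most $L$ of them. Lemma 1 therefore solves DLP in time ${\rm poly}(n,1/\varepsilon)$.

There are at most $L4^L$ choices of $\ell$, $I$ and the slip pattern. The reduction tries all of them, with $O(1/\varepsilon')$ random choices of $\omega$ for each. It does not need to know $s$, $\delta$ or $\gamma$. This proves i).

### 3. Classical hardness in Logwalk-DLP

The state process is stationary with uniform marginals, and its time reversal is easy to sample. Given $x_{i+1}$, set $x_i=g^{x_{i+1}}$ with probability $1-\delta$. Otherwise set $x_i=g^j$ for a fresh uniform exponent $j$. In either case $\log_gx_i$ is known. Given $s$ and $x_t=y$, we can thus sample all earlier states, together with their labels, from the correct conditional distribution.

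Let $B_t(y)$ sample this past, run the agent up to time $t$ and return $\mathbb 1_{\tau\ge t}\,a_t$. This uses no label of $y$ beyond those generated for the past. We have

$$S_{t+1}-\tfrac12S_t=\tfrac12\,\mathbb E_y[B_t(y)f_s(y)],$$

and therefore

$$S_\ell-2^{-\ell}=\sum_{t<\ell}2^{-(\ell-t)}\,\mathbb E_y[B_t(y)f_s(y)].$$

The weights sum to less than $1$. By Eq. (C1), some $t<L$ has $|\mathbb E_y[B_t(y)f_s(y)]|\ge\varepsilon'$, and Lemma 1 applies.

The reduction can do without knowing $s$. Suppose that it labels the past using some $s'$ at cyclic distance at most $\varepsilon'q/(8L)$ from $s$. Each past label is then wrong with probability at most $\varepsilon'/(4L)$, so the correlation changes by at most $\varepsilon'/2$. A grid of $O(L/\varepsilon')$ values contains such an $s'$, and we try all of them. This proves the first claim of ii).

For the second claim, choose $s$ uniformly. Prepare each training episode in advance, by choosing $x_{T_c}$ uniformly and sampling backwards. This provides the labels of $x_0,\dots,x_{T_c-1}$ and simulates the training exactly. Among $O(1/\varepsilon)$ independent simulations, one yields an agent with $|V-V_{\rm rand}|\ge\varepsilon$, with probability at least $0.9$. Applying the preceding reduction to each of these agents proves ii).

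### 4. Classical hardness in Lives-DLP

Limbo is absorbing, so an episode can be rewarded only if the first one is. It suffices to consider the first episode.

Extend the sequence $x_{t+1}=\log_gx_t$ to all $t<4n$, and set $a_t=+1$ once the agent is in limbo. Let $J_t$ count the mistakes before time $t$. Define

$$U_t(j)=\Pr\big[{\rm Bin}(4n-t,\tfrac12)\le n-j\big].$$

These numbers are computable in polynomial time. The reward of the episode is $U_{4n}(J_{4n})$, and Hoeffding's inequality gives $U_0(0)\le e^{-n/2}$. From $U_t(j)=\frac12\big(U_{t+1}(j)+U_{t+1}(j+1)\big)$ we obtain

$$U_{t+1}(J_{t+1})-U_t(J_t)=B_t\,f_s(x_t),\qquad B_t=\frac{a_t}2\big(U_{t+1}(J_t)-U_{t+1}(J_t+1)\big).$$

Summing over $t$, the hypothesis of iii) gives $\mathbb E[B_tf_s(x_t)]\ge\varepsilon/(4n)$ for some $t$. For a fraction at least $\varepsilon/(8n)$ of the values of $s$, the expectation conditioned on $s$ is at least $\varepsilon/(8n)$.

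The state $x_t$ is uniform, because $x_0$ is uniform and $\log_g$ is a permutation. Given $s$ and $x_t=y$, exponentiation recovers all earlier states and their labels. Thus $B_t$ is an efficient randomized procedure of $y$, with outputs in $[-1,1]$. Trying every $t$ and $O(n/\varepsilon)$ random values of $s$, and applying Lemma 1, proves iii).

### 5. Quantum learnability

For either cliff, take any polynomially bounded $H$ and $N$. Apply Theorem 1 with

$$\eta=\frac{1-\gamma}{H^2},\qquad T=\Big\lceil\frac{C^3H^4}{\zeta^9(1-\gamma)^7\varepsilon^3}\Big\rceil,\qquad R=2H^4T^6.$$

All resources are polynomial in $n$, and $T\le q/100$ for large $n$. The resulting value is at least $-\varepsilon$ with probability at least $1-\zeta$.

In Lives-DLP, the agent computes $\log_gx$ by repeating Shor's algorithm until the answer is verified. It maintains the set of $s'\in\mathbb Z_q$ consistent with the labels learned so far, and plays the majority value of $f_{s'}(x)$ over this set. After every step except the last of an episode, the counter $j$ reveals the correct label. The consistent set is an intersection of at most $4n$ half-circles, so it can be stored and counted in polynomial time.

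Each revealed mistake removes at least half of this set, which always contains $s$. Since $q<2^n$, at most $n-1$ mistakes are ever revealed. The last step of an episode adds at most one more mistake within that episode. The counter therefore never exceeds $n$, and every episode is rewarded. This proves iv) and completes the proof of Theorem 2. □
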